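# On the Asymptotic Mean Square Error of Kernel Estimates with Data-Dependent Order

Claude

*Autonomous unpublished manuscript*

Kernel estimates of arbitrary order are studied in equidistant regression with normal errors, for functions whose derivatives have a common bound. A deterministic order gives Mean Square Error (MSE) $O(\kappa/n)$, where $\kappa=\log n/(2\log\log n)$. If order and bandwidth minimize Rice's criterion on a subinterval, the maximal MSE is asymptotic to an explicit multiple of $\kappa^2/n$ inside that interval and of $\kappa^3/n$ at its ends. The rate $\kappa/n$ is retained when the even derivatives are also bounded away from zero. Generalized cross-validation over all orders is inconsistent. Among all estimators with rate $n^{-1}$ for polynomials, the smallest maximal MSE at $t\in(0,1)$ is asymptotic to $\sigma^2\log n/(\pi n\sqrt{t(1-t)})$.

## 1. Introduction

A kernel estimate depends on a bandwidth and on the order of the kernel. For very smooth curves it is the order that determines the rate of convergence. We ask how much of the accuracy of a well-chosen order survives when the order is taken from the data.

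Consider the model
$$Y_i=g(t_i)+\varepsilon_i,\qquad t_i=i/n,\quad i=1,\dots,n,$$
with independent $N(0,\sigma^2)$ errors, and the estimates
$$\hat g_\theta(t)=\frac1b\sum_{i=1}^nY_i\int_{s_{i-1}}^{s_i}\psi_k\Big(\frac{t-u}b\Big)du,\qquad \theta=(k,b).\tag{1}$$
Here $s_0=0$, $s_n=1$, and $s_i=(2i+1)/(2n)$ otherwise. The function $\psi_k$ is the optimal kernel of even order $k\ge2$ on $[-1,1]$ from [5].

Müller [14] showed that the MSE of (1) at a point can be made $O(1/n)$ if $g$ is a polynomial. If the derivatives of $g$ are bounded above and below, he obtained the rate $k/n$ with $k$ asymptotic to
$$\kappa=\frac{\log n}{2\log\log n}.$$
He left the practical choice of $k$ open, and proposed to minimize an estimate of the integrated MSE (IMSE) over $k$ and $b$, using either cross-validation or the criterion of Rice [15].

To formulate this proposal, fix $0<a<1/2$ and put $I=[a,1-a]$, $\ell=1-2a$. Let $\Theta$ consist of all $(k,b)$ with $k$ even and $0<b\le a$. Let $J=\{i:a+1/n\le t_i\le1-a\}$ have $\nu$ elements. For $i\in J$,
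$$\hat g_\theta(t_i)=\sum_jw_jY_{i+j},\qquad w_j=\int_{(j-1/2)/(nb)}^{(j+1/2)/(nb)}\psi_k(x)\,dx.$$
With $Q(\theta)=\sum_{i\in J}(Y_i-\hat g_\theta(t_i))^2$ and $\hat\sigma^2=\sum_{i<n}(Y_{i+1}-Y_i)^2/(2n-2)$, the two criteria are
$$R(\theta)=Q(\theta)+2\hat\sigma^2\nu w_0,\qquad CV(\theta)=Q(\theta)/(1-w_0)^2,$$
where $CV=\infty$ if $w_0=1$. This version of cross-validation deletes $Y_i$ and rescales the other weights to sum to one. In our design it coincides with generalized cross-validation [4]. A *minimizer* is any measurable $\hat\theta$ at which the criterion is within 1 of its infimum.

Only the upper bound on the derivatives is needed to attain the rate $\kappa/n$. We therefore use the class
$$\mathscr G=\{g\in\mathscr C^\infty([0,1]):\|g\|_*\le M\},\qquad\|g\|_*=\sup_{j\ge0}\max_{[0,1]}|g^{(j)}|,$$
with $M>0$ fixed. Let $k_n\sim\kappa$ be the least even integer with $k_n!^2\ge n$. For $t\in I$, the choice $(k_n,a)$ has MSE asymptotic to $\sigma^2\kappa/(\pi an)$, uniformly on $\mathscr G$. For data-dependent choices we prove the following.

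**(A)** Rice's criterion increases the maximal MSE over $\mathscr G$ by a factor of order $\kappa$ inside $I$ and $\kappa^2$ at its ends. We find the exact constants. A generic function in $\mathscr G$ incurs the full loss along a subsequence (Theorem 1). There is no loss if the even derivatives are bounded away from zero (Theorem 2).

**(B)** Cross-validation behaves in the same way if it is restricted to $k/b\le\sqrt n$. If all orders are admitted, it is inconsistent for every $g\in\mathscr G$ (Theorem 3).

**(C)** No estimator has both the rate $n^{-1}$ for polynomials and the rate $\kappa/n$ on $\mathscr G$. Given the former, the best rate on $\mathscr G$ is $(\log n)/n$, and we determine the constant (Theorem 4).

The rate $\kappa/n$ is known to be minimax under integrated loss for classes of this kind; see Ibragimov [9] and Zhu [17]. Cross-validation of the order was justified, in terms of global error, by Hall and Marron [7] for densities and by Hall and Racine [8] for local polynomials. General optimality results for such criteria are due to Li [13] for discrete families and to Kneip [11] for ordered families. Our family is of neither type. A union bound over a grid of polynomial size leaves a remainder of order $(\log n)/n$, which exceeds the risk itself, so a finer argument is needed.

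Conflicts between global and local risk were studied by Cai, Low, and Zhao [2]. Result (C) is an adaptation penalty of the type found by Brown and Low [1] and, for infinitely differentiable functions, by Lepski and Levit [12]; its proof follows their ideas and those of [6]. To our knowledge, (A) and (B) are new. They rest on two special properties of the kernels $\psi_k$, given in Lemmas 2 and 3.

Throughout, $c$ and $C$ are positive constants independent of $n$ and $\theta$. We often use Stirling's formula in the following form: if $d\sim\alpha\kappa$, then $d!$ and $\kappa^d$ are $n^{\alpha/2+o(1)}$, while $C^d=n^{o(1)}$.

## 2. Asymptotic Properties of the Optimal Kernels

On $[-1,1]$, $\psi_k$ is the polynomial of degree $k$ that vanishes at $\pm1$, has integral one, and has vanishing moments of orders $1,\dots,k-1$. It is thus $1-x^2$ times the reproducing kernel at 0 of the polynomials of degree less than $k$ for the weight $1-x^2$. With $P_k$ the Legendre polynomial, the Christoffel–Darboux formula and Legendre's equation give
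$$\psi_k(x)=-\frac{P_k(0)}2\,\frac{(1-x^2)P_k'(x)}x,\qquad (x\psi_k(x))'=\frac{k(k+1)}2P_k(0)P_k(x).\tag{2}$$
Put $V_k=\int\psi_k^2$ and $\beta_k=\int x^k\psi_k$. Stirling's formula, applied to (2) and to the explicit expressions in [5] and [14, Lemma 2], yields
$$V_k=k/\pi+O(1),\qquad\psi_k(0)=k/\pi+O(1),\qquad|\beta_k|\asymp2^{-k}.\tag{3}$$
Let $W_k(u)=\int_u^\infty\psi_k$ and $u_j=(j+\frac12)/(nb)$. Then $w_0=1-2W_k(u_0)$, and $w_{\pm j}=W_k(u_{j-1})-W_k(u_j)$ for $j\ge1$.

**Lemma 1.**

(i) $|\psi_k(x)|\le C\min(k,1/|x|)$, *and* $|W_k(u)|\le C/(1+ku)$ *for* $u\ge0$.

(ii) *For fixed $0<u<1$, as $k\to\infty$,*
$$kW_k(u)=\frac{(1-u^2)^{3/4}}{\pi u}\cos\big((k+\tfrac12)\arcsin u\big)+o(1).$$

(iii) $c|w_0|\le\min(1,k/(nb))\le C\sum w_j^2$, *and* $\sum|w_j|\le C\log\min(k,n)$.

*Proof.* We use the classical bounds [16, Chap. 7]
$$(1-x^2)^{1/4}|P_k(x)|\le Ck^{-1/2},\qquad(1-x^2)|P_k'(x)|\le Ck^{1/2}.$$
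Together with (2), they give the bound on $\psi_k$. By Legendre's equation they also give $|\int_u^vP_k|\le Ck^{-3/2}$ for $u,v\in[-1,1]$. Partial integration and the second mean value theorem now show that, for $0<u<1$,
$$W_k(u)=\frac{P_k(0)}2\Big[\frac{1-u^2}uP_k(u)-\int_u^1(1+x^{-2})P_k(x)\,dx\Big]=\frac{1-u^2}{2u}P_k(0)P_k(u)+O\Big(\frac1{k^2u^2}\Big).$$
This bounds $W_k$ for $ku\ge1$. For $ku<1$ use $W_k(0)=1/2$ and $|\psi_k|\le Ck$. Laplace's asymptotic formula for $P_k$ [16, Theorem 8.21.2] gives (ii).

The bound on $w_0$ follows from (i). Also by (i), $\sum_{|j|\le r}w_j\ge1/2$ for $r=\lceil Cnb/k\rceil$, so that $\sum w_j^2\ge1/(8r+4)$. Finally, bound $\sum|w_j|$ by $\int|\psi_k|$ if $k\le n$, and by $1+4\sum_{0\le j\le n}|W_k(u_j)|$ if $k>n$. ∎

For fixed $n$ and $b$, the weights $w_j$ with $j\ne0$ tend to zero as $k\to\infty$. After the rescaling used in cross-validation, however, they approximate every symmetric weighting scheme.

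**Lemma 2.** *There is a countable set $\mathscr N$ such that the following holds for $b\notin\mathscr N$ and $nb>1/2$. Let $m$ be the number of $j\ge0$ with $u_j<1$. Then every symmetric vector $(v_j)_{0<|j|\le m}$ with sum one is a limit point of $(w_j/(1-w_0))_{0<|j|\le m}$ as $k\to\infty$.*

*Proof.* A nontrivial rational combination of the functions $\arcsin((2j+1)x)$ is analytic and nonconstant, since its derivative is unbounded near $1/(2j+1)$ for the largest $j$ present. It therefore takes values in $\pi\mathbb Q$ only countably often. Hence, for $b$ outside a countable set and for all $n$, the numbers $\pi,\arcsin u_0,\dots,\arcsin u_{m-1}$ are rationally independent.

By Kronecker's theorem and Lemma 1(ii), the limit points of $(kW_k(u_j))_{0\le j<m}$ along even $k$ fill a neighborhood of the origin. For small $\tau>0$, choose a subsequence with $kW_k(u_j)\to\tau\sum_{l>j}v_l$ for all these $j$. Along it, $k(1-w_0)\to\tau$ and $kw_j\to\tau v_j$ for $j\ne0$. ∎

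We turn to the bias operator
$$\Delta_\theta g(x)=\int\psi_k(u)g(x-bu)\,du-g(x).$$
Put $F_k(z)=\int\psi_k(u)e^{zu}du$. By (2) and Rodrigues' formula, $x\psi_k(x)$ is a multiple of the $(k-1)$th derivative of $(1-x^2)^k$. So $F_k'(z)$ is a multiple of $z^{k-1}\int_{-1}^1(1-x^2)^ke^{zx}dx$, and integration gives
$$F_k(z)=1+\frac{\beta_kz^k}{k!}H_k(z),\qquad H_k(z)=Ee^{z\xi_k}.$$
Here $\xi_k$ is the product of two independent variables, with densities proportional to $s^{k-1}$ on $[0,1]$ and to $(1-x^2)^k$ on $[-1,1]$. In particular, $H_k\to1$ locally uniformly. Comparing power series, we obtain for polynomials, and hence for all $g\in\mathscr C^k$,
$$\Delta_\theta g(x)=\frac{\beta_kb^k}{k!}\,Eg^{(k)}(x+b\xi_k).\tag{4}$$

The next lemma provides a function whose bias vanishes identically for exactly one $\theta$.

**Lemma 3.** *For every even $k_0\ge2$ there is a real-valued finite sum $f(x)=\sum_le^{\lambda_lx}$, with distinct $\lambda_l\in\mathbb C\setminus\{0\}$, such that $\Delta_{(k_0,a)}f=0$ and, for all $\theta\in\Theta$,*
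$$\max_I|\Delta_\theta f|\ge c\,\frac{|\beta_k|b^k}{k!}\times\begin{cases}1,&k\ne k_0,\\ a-b,&k=k_0.\end{cases}$$

*Proof.* The function $F_{k_0}-1$ is even, of exponential type, and not a polynomial. By Hadamard's theorem it has nonzero zeros $z_j\to\infty$ with $\operatorname{Re}z_j\ge0$. In this half-plane, partial integration gives, for fixed $k$ and $z\to\infty$,
$$F_k(z)=-\psi_k'(1)z^{-2}e^z(1+o(1))+O(|z|^{-2}),$$
and the same expansion holds for $F_k'$. Hence $z_j^{-2}e^{z_j}\to-1/\psi'_{k_0}(1)$. It follows that
$$F_{k_0}'(z_j)\to1,\qquad F_k(z_j)\to\psi_k'(1)/\psi_{k_0}'(1),\qquad F_k(sz_j)\to0\quad(0<s<1).$$
We may thus assume that all the zeros $z_j$ are simple. Moreover, $|\psi_k'(1)|=k(k+1)|P_k(0)|/2$ is strictly increasing in $k$. So for each $(k,b)\ne(k_0,a)$ we have $H_k(bz_j/a)\ne0$ for large $j$.

Start with $\lambda_1=z_1/a$. Since $H_k\to1$, only finitely many $(k,b)\in\Theta$ satisfy $H_k(b\lambda_1)=0$. For each of these other than $(k_0,a)$, include an exponent $\lambda=z_j/a$ with $H_k(b\lambda)\ne0$. Then close the set of exponents under conjugation.

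Clearly $\Delta_{(k_0,a)}f=0$. By linear independence of exponentials,
$$\max_I|\Delta_\theta f|\ge c\,\frac{|\beta_k|b^k}{k!}\max_l|H_k(b\lambda_l)|.$$
The last maximum is at least $1/2$ for large $k$. For each of the remaining $k$ it is continuous and positive on $0\le b\le a$, except at $(k_0,a)$, where the zero is simple. ∎

## 3. Mean Square Error under Rice's Criterion

Fix $t\in I$. Write $B_\theta=E\hat g_\theta-g$ and $Z_\theta=\hat g_\theta(t)-E\hat g_\theta(t)$. For a function $q$ put $|q|_J^2=\sum_{i\in J}q(t_i)^2$. The discrete IMSE, multiplied by $n$, is
$$D(\theta)=|B_\theta|_J^2+\sigma^2\nu\sum w_j^2.$$
These quantities are computed for fixed $\theta$, and $\hat\theta$ is substituted afterwards. Put
$$D_n=\frac{\sigma^2\ell\kappa}{\pi a},\qquad L=(\log n)^5,\qquad\Theta_L=\{\theta\in\Theta:D(\theta)\le L\}.$$

Let $\Lambda_d(t)$ be the maximum of $q(t)^2/\int_Iq^2$ over polynomials of degree at most $d$. The Legendre expansion and Laplace's formula give
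$$\Lambda_d(t)\sim\frac d{\pi\sqrt{(t-a)(1-a-t)}}\quad(a<t<1-a),\qquad\Lambda_d(a)=\Lambda_d(1-a)=\frac{(d+1)^2}\ell.\tag{5}$$
Uniformly over polynomials of degree $d=O(\kappa)$,
$$|q|_J^2=(1+o(1))\,n\int_Iq^2,\qquad\|q\|_*\le C^{d+1}d!\Big(\int_Iq^2\Big)^{1/2}.\tag{6}$$
The first relation follows from the inequalities of Markov and Nikolskii. The second follows from the exponential bound for polynomials on compact subsets of $\mathbb C$ and Cauchy's estimates. Both (5) and (6) also hold with $[0,1]$ in place of $I$ and all design points in place of $J$.

**Lemma 4.** *The following hold uniformly in $g\in\mathscr G$.*

(i) $D(\theta)\ge c\min(n,k/b)$ *and* $\nu|w_0|\le CD(\theta)$. *In particular, $k/b\le CL$ on $\Theta_L$ for large $n$.*

(ii) *If $k/b\le CL$, then $B_\theta=\Delta_\theta g+O(n^{-1}\log\kappa)$ on $I$, and*
$$D(\theta)=|B_\theta|_J^2+\sigma^2\ell V_k/b+o(1),\qquad n\operatorname{var}Z_\theta=\sigma^2V_k/b+o(1).$$

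(iii) $\inf D\le(1+o(1))D_n$.

(iv) *On $\Theta_L$,* $nB_\theta(t)^2\le(1+o(1))\Lambda_{k_n}(t)D(\theta)$.

*Proof.* Part (i) follows from Lemma 1(iii). In (ii), the error in the bias is at most $Mn^{-1}\int|\psi_k|$. The variances are Riemann sums of functions with Lipschitz constant $O(L^C)$. For (iii), take $\theta=(k_n,a)$ and use (3) and (4).

For (iv), let $p$ be the Taylor polynomial of $g$ of degree $k_n$. Then $B_\theta=\Delta_\theta p+o(n^{-1/2})$ on $I$, and $\Delta_\theta p$ has degree at most $k_n$. Apply (6) and the definition of $\Lambda_{k_n}$. ∎

For the rest of this section, **$\hat\theta$ is a minimizer either of $R$ over $\Theta$, or of $CV$ over $\{\theta\in\Theta:k/b\le\sqrt n\}$.** We write sd for standard deviation.

**Lemma 5.** *There are events $\Omega$ such that, uniformly in $g\in\mathscr G$, $P(\Omega)\to1$ and $E[(\hat g_{\hat\theta}(t)-g(t))^2;\Omega^c]=o(1/n)$, and such that on $\Omega$*
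$$D(\hat\theta)\le\inf D+C\sqrt\kappa\log^2\kappa,\qquad nZ_{\hat\theta}^2\le C\kappa\log^2\kappa,\tag{7}$$
$$|Z_\theta-Z_{\theta'}|\le C\log\kappa\,\big(n^{-1/2}+\operatorname{sd}(Z_\theta-Z_{\theta'})\big)\qquad(\theta,\theta'\in\Theta_L).\tag{8}$$

*Proof.* A centered polynomial $U$ of degree at most two in normal variables satisfies [10, Theorem 6.7]
$$P(|U|>x\operatorname{sd}U)\le e^{-cx},\qquad x\ge2.\tag{9}$$
Let $S_\theta$ be the matrix mapping $Y$ to $(\hat g_\theta(t_i))_{i\in J}$, and let $\Pi$ denote restriction to $J$. Put
$$X_\theta=Q(\theta)+2\sigma^2\nu w_0-|\Pi\varepsilon|^2-D(\theta).$$
This is $2\langle B_\theta,(S_\theta-\Pi)\varepsilon\rangle$ plus the centered version of $|S_\theta\varepsilon|^2-2\langle S_\theta\varepsilon,\Pi\varepsilon\rangle$. The operator norm of $S_\theta$ is at most $\sum|w_j|$, and its squared Hilbert–Schmidt norm is $\nu\sum w_j^2$. Hence
$$\operatorname{sd}X_\theta\le C\sqrt{D(\theta)}\,\log\min(k,n).\tag{10}$$

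*Step 1: a grid of polynomial size.* Let $e$ be the weight vector with $e_0=1$ and all other entries zero. If $k>n^7$ or $b\le1/(2n)$, then $w_j=e_j+O(n^{-6})$ by Lemma 1(i). In the remaining range all weights, including those used at $t$, are Lipschitz in $b$ with constant $n^C$. So $n^C$ values of $\theta$ approximate all vectors $w$, and the weights at $t$ for $\theta\in\Theta_L$, to within $O(n^{-6})$ in each coordinate.

Apply (9) with $x=C\log n$ on this grid, and interpolate on the event $\max|\varepsilon_i|\le\log n$. We obtain an event $\Omega_0$ of probability $1-O(n^{-10})$ on which, for all $\theta\in\Theta$ and $i\in J$,
$$\begin{gathered}|X_\theta|\le C\sqrt{D(\theta)}\log^2n,\qquad\Big|\sum_j(w_j-e_j)\varepsilon_{i+j}\Big|\le C|w-e|\log n+n^{-1},\\ |\hat\sigma^2-\sigma^2|+\big||\Pi\varepsilon|^2/\nu-\sigma^2\big|\le n^{-1/3}.\end{gathered}\tag{11}$$
On the same event we may require
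$$|U|\le C\log n\operatorname{sd}U+1\tag{12}$$
for $U=X_\theta-X_{\theta'}$, $\sqrt nZ_\theta$, and $\sqrt n(Z_\theta-Z_{\theta'})$, with $\theta,\theta'\in\Theta_L$.

Now
$$R-|\Pi\varepsilon|^2=D+X+2(\hat\sigma^2-\sigma^2)\nu w_0,$$
$$(1-w_0)^2(CV-|\Pi\varepsilon|^2)=D+X+2w_0(|\Pi\varepsilon|^2-\sigma^2\nu)-w_0^2|\Pi\varepsilon|^2.$$
In the range allowed for $CV$ we have $w_0=O(n^{-1/2})$. By Lemma 4(i), on $\Omega_0$ each criterion therefore equals
$$|\Pi\varepsilon|^2+D(\theta)(1+O(n^{-1/3}))+X_\theta\tag{13}$$
throughout its range. Comparison with $(k_n,a)$ shows that $\hat\theta\in\Theta_L$ on $\Omega_0$.

*Step 2: a grid of size $L^C$ in $\Theta_L$.* Let $p$ be the Taylor polynomial of $g$ of degree $d=\lceil3\kappa\rceil$. On $\Theta_L$ we have $|B_\theta-\Delta_\theta p|_J=O(n^{-1/2}\log\kappa)$.

Fix $k\le CL$, and expand $\Delta_\theta p$ in a basis of the polynomials of degree at most $d$ that is orthonormal for $|\cdot|_J$. Its coordinates are polynomials in $b$ of degree at most $d$, and they are bounded by $2\sqrt L$ on $\Theta_L$. Cut $(0,a]$ at the multiples of a number $\eta<1$, and also wherever a nonconstant coordinate equals a multiple of $\eta$ in $[-3\sqrt L,3\sqrt L]$. This gives $O(d^2\sqrt L/\eta)$ pieces.

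If $\theta,\theta'\in\Theta_L$ lie in the same piece, then
$$|B_\theta-B_{\theta'}|_J+\|S_\theta-S_{\theta'}\|_{HS}+\sqrt n\operatorname{sd}(Z_\theta-Z_{\theta'})\le L^C\eta+O(n^{-1/2}\log\kappa).$$
For the last two terms we used that $b^{-1}\psi_k(\cdot/b)$ is Lipschitz in $b$ with constant $L^C$. Take for $\eta$ a sufficiently high power of $1/L$. Then $\operatorname{sd}(X_\theta-X_{\theta'})$, $|D(\theta)-D(\theta')|$, and $\sqrt n\operatorname{sd}(Z_\theta-Z_{\theta'})$ are all at most $1/L$ within each piece.

Choose a representative of $\Theta_L$ in each piece that meets it. Apply (9), with $x=C\log L$, to $X$, $Z$, and the differences of $Z$ at the representatives, and use (12) within the pieces. Since $\log L\asymp\log\kappa$, this gives an event $\Omega\subset\Omega_0$ with $P(\Omega^c)=O(L^{-3})$ on which (8) holds and
$$|X_\theta|\le C\sqrt{D(\theta)}\log^2\kappa,\qquad nZ_\theta^2\le CD(\theta)\log^2\kappa\qquad(\theta\in\Theta_L).$$
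Together with (13) and Lemma 4(iii), this proves (7).

Finally, on $\Omega_0$ the squared error is $O(L^2/n)$, by (12) and Lemma 4(iv). Off $\Omega_0$, use the Cauchy–Schwarz inequality and the bound $|\hat g_\theta(t)|\le C\sum|Y_i|$, which follows from Lemma 1(i). Both contributions to the expectation over $\Omega^c$ are $o(1/n)$. ∎

With the uniform metric, $\mathscr G$ is compact. We say that a property holds for *generic* $g$ if it holds on a dense $G_\delta$ subset of $\mathscr G$. Write $\operatorname{MSE}(T,g)=E_g(T-g(t))^2$.

**Lemma 6.** *Let $T_n$ be estimators and let $r_n>0$. Suppose that for every $\delta>0$ and every polynomial $g_0$ with $\|g_0\|_*<M$ there are $g_n\to g_0$ in $\mathscr G$ with $\liminf\operatorname{MSE}(T_n,g_n)/r_n\ge1-\delta$. Then $\limsup\operatorname{MSE}(T_n,g)/r_n\ge1$ for generic $g$.*

*Proof.* For $g\in\mathscr G$ and $0<\rho<1$, the $j$th derivative of $\rho g(\rho x)$ is bounded by $M\rho^{j+1}$. Its Taylor polynomials at 0 therefore converge to it in $\|\cdot\|_*$. Thus the polynomials $g_0$ are dense in $\mathscr G$.

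By Fatou's lemma, the MSE is lower semicontinuous in $g$. Hence the sets $\bigcup_{n\ge m}\{g:\operatorname{MSE}(T_n,g)>(1-1/m)r_n\}$ are open and dense, and Baire's theorem applies. ∎

**Theorem 1.** *Let*
$$r_n(t)=\begin{cases}\dfrac{\sigma^2(1-2a)}{\pi^2a\sqrt{(t-a)(1-a-t)}}\,\dfrac{\kappa^2}n,&a<t<1-a,\\[3mm]\dfrac{\sigma^2}{\pi a}\,\dfrac{\kappa^3}n,&t\in\{a,1-a\}.\end{cases}$$
*For Rice's criterion, and for cross-validation restricted to $k/b\le\sqrt n$,*
$$\sup_{g\in\mathscr G}\operatorname{MSE}(\hat g_{\hat\theta}(t),g)\sim r_n(t).$$
*Moreover, $\limsup\operatorname{MSE}(\hat g_{\hat\theta}(t),g)/r_n(t)=1$ for generic $g\in\mathscr G$.*

*Proof.* By (5), $r_n(t)\sim\Lambda_{k_n}(t)D_n/n$. The upper bound follows from Lemma 4(iii), (iv) and Lemma 5.

For the lower bound we construct a function that forces a fixed order $k_0$ to be selected, and whose bias at that order is concentrated near $t$. Fix $0<\delta<1/4$ and a polynomial $g_0$ with $\|g_0\|_*<M$. Let $k_0\ge2$ be the least even integer exceeding its degree.

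Put $d=\lfloor(1-\delta)\kappa\rfloor$, and let $q$ be extremal for $\Lambda_d(t)$, scaled so that
$$n\int_Iq^2=(1-2\delta)D_n.$$
On polynomials, $\Delta_{(k_0,a)}$ equals $\beta_{k_0}(a\partial)^{k_0}H_{k_0}(a\partial)/k_0!$, where $\partial=d/dx$. Apply the power series of $1/H_{k_0}(a\partial)$ to $q$, integrate $k_0$ times from 0, and multiply by a constant. This gives a polynomial $h$ with $\Delta_{(k_0,a)}h=q$. The coefficients of the power series grow at most geometrically, so (6) gives
$$\|h\|_*\le n^{-\delta/2+o(1)}.$$

Take $f$ from Lemma 3, and let $f_n$ be its Taylor polynomial of degree $\lceil3\kappa\rceil$. Then $\|f_n\|_*\le n^{o(1)}$, and $f_n-f=O(1/n)$ on $[0,1]$. Define
$$g_n=g_0+n^{-\delta/4}f_n+h.$$
For large $n$ this belongs to $\mathscr G$, and it tends to $g_0$. For $g=g_n$ and $k/b\le CL$,
$$B_\theta=\Delta_\theta g_0+n^{-\delta/4}\Delta_\theta f+\Delta_\theta h+O(n^{-1}\log\kappa).\tag{14}$$
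In particular, $D(k_0,a)=(1-2\delta+o(1))D_n$. By (7), (3), and Lemma 4, the selected pair $\hat\theta=(k,b)$ satisfies on $\Omega$
$$k\le(1-\delta)\kappa,\qquad k/b\le C\kappa,\qquad|B_{\hat\theta}|_J^2\le C\kappa.\tag{15}$$

We claim that $k=k_0$. The functions $\Delta_\theta g_0$ and $\Delta_\theta f$ lie in a fixed finite-dimensional space. On this space, $\max_I|\cdot|$ and $n^{-1/2}|\cdot|_J$ are equivalent norms, uniformly for large $n$.

If $k<k_0$, the leading coefficient of $\Delta_{\hat\theta}g_0$ is a fixed nonzero multiple of $b^k\ge n^{-o(1)}$. This term dominates (14), contradicting (15).

If $k>k_0$, then $\Delta_{\hat\theta}g_0=0$. By (4) and Lemma 3, $\Delta_{\hat\theta}h$ is negligible compared with $n^{-\delta/4}\Delta_{\hat\theta}f$. Since $b^k/k!\ge(b/k)^k$, the norm of the latter is at least
$$cn^{-\delta/4}(C\kappa)^{-k}\ge n^{-1/2+\delta/4-o(1)}.$$
This again contradicts (15), and the claim follows.

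We now have $B_{\hat\theta}=q+\varphi+O(n^{-1}\log\kappa)$, where
$$\varphi=n^{-\delta/4}\Delta_{(k_0,b)}f+(\Delta_{(k_0,b)}-\Delta_{(k_0,a)})h.$$
The first summand has maximum at least $(a-b)n^{-\delta/4-o(1)}$ in absolute value. The second is at most $(a-b)n^{-\delta/2+o(1)}$. The norm equivalence and (15) therefore give
$$\max_I|\varphi|\le Cn^{-1/2}|\varphi|_J=O(\sqrt{\kappa/n}).$$
Since $|q(t)|\ge c\kappa/\sqrt n$, both $\varphi(t)$ and $Z_{\hat\theta}$ are $o(|q(t)|)$ on $\Omega$. Hence
$$\operatorname{MSE}(\hat g_{\hat\theta}(t),g_n)\ge(1-o(1))q(t)^2\ge(1-4\delta-o(1))r_n(t).$$
As $\delta$ is arbitrary, this proves the lower bound, and Lemma 6 gives the last assertion. ∎

The bias calculation uses only $D(\hat\theta)\le\inf D+o(\kappa)$. The maximal MSE would therefore be just as large if the IMSE were known and minimized exactly.

The loss disappears under a uniform version of the two-sided condition (12) of [14].

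**Theorem 2.** *Let $g\in\mathscr G$ satisfy $|g^{(k)}|\ge c_0>0$ on $[0,1]$ for all even $k\ge2$. Then, for $t\in I$ and $\hat\theta$ as in Theorem 1,*
$$\operatorname{MSE}(\hat g_{\hat\theta}(t),g)\sim\frac{\sigma^2\kappa}{\pi an}.$$

*Proof.* Put $\alpha(k,b)=\sqrt n|\beta_k|b^k/k!$. By (4), $\sqrt n|\Delta_\theta g|\asymp\alpha(\theta)$ throughout $I$. Let $m\sim\kappa$ be the least even integer with $\alpha(m,a)\le1$, and put $\eta=\kappa^{-1/3}$. By (7) and (3), on $\Omega$ the pair $\hat\theta=(k,b)$ satisfies
$$|B_{\hat\theta}|_J^2+\sigma^2\ell V_k/b\le\sigma^2\ell m/(\pi a)+O(\eta\kappa).\tag{16}$$
Thus $\sqrt n(C\kappa)^{-k}\le\alpha(k,b)\le C\sqrt\kappa$, which forces $k\ge(1-o(1))\kappa$. Then (16) gives $k/b\le(1+C\eta)m/a$.

If $j=m-k\ge2$, it follows that
$$\alpha(k,b)=\alpha(k,a)(b/a)^k\ge(c\kappa)^{j-2}e^{-j-C\eta\kappa},$$
so that $j=O(\eta\kappa)$. In all cases, therefore, $k=m+O(\eta\kappa)$ and $b=a+O(\eta)$. Returning to (16), we find $|B_{\hat\theta}|_J^2=O(\eta\kappa)$, and hence $nB_{\hat\theta}(t)^2=O(\eta\kappa)$.

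For such $(k,b)$, the reproducing property and (3) give
$$\int(\psi_k-\psi_m)^2\le\int_{-1}^1\frac{(\psi_k-\psi_m)^2}{1-x^2}\,dx=|\psi_k(0)-\psi_m(0)|=O(\eta\kappa).$$
By (2) and Lemma 1(i),
$$|b^{-1}\psi_k(x/b)-a^{-1}\psi_k(x/a)|\le C\min(\eta\kappa,1/|x|),$$
and the square of this bound also has integral $O(\eta\kappa)$. So $n\operatorname{var}(Z_{(k,b)}-Z_{(m,a)})=O(\eta\kappa)$. By (8),
$$\hat g_{\hat\theta}(t)-g(t)=Z_{(m,a)}+o(\sqrt{\kappa/n})$$
uniformly on $\Omega$. The result follows from Lemmas 4(ii) and 5. ∎

## 4. Inconsistency of Unrestricted Cross-Validation

Rice's criterion needed no upper limit on the order. For cross-validation, some limit is indispensable.

**Theorem 3.** *Let $g\in\mathscr G$. Let $\hat\theta$ be a minimizer of $CV$ either over $\Theta$, or over all even $k$ with a fixed $b\in(0,a]\setminus\mathscr N$. Then, in probability,*
$$\max_{i\in J}|\hat g_{\hat\theta}(t_i)-Y_i|\to0,\qquad\frac1\nu\sum_{i\in J}(\hat g_{\hat\theta}(t_i)-g(t_i))^2\to\sigma^2.$$

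*Proof.* Fix an admissible $b\notin\mathscr N$, and let $m\sim nb$ be as in Lemma 2. We first show that, with probability tending to one,
$$\inf_kCV(k,b)\le\sigma^2\nu-cn/\log^2n.\tag{17}$$

Let $\bar Y_i$ be the average of the $Y_{i+j}$ with $0<|j|\le n^{2/3}$. Since $g$ is Lipschitz, the residual vector $\rho=(Y_i-\bar Y_i)_{i\in J}$ satisfies $|\rho-\Pi\varepsilon|=O_P(n^{1/6})$. Define the matrix
$$A(Y)_{ij}=Y_{i+2j}+Y_{i-2j}-Y_{i+2j-1}-Y_{i-2j+1},\qquad i\in J,\quad1\le j\le m/2.$$
For every vector $\gamma$, the predictor $\bar Y+A(Y)\gamma$ has symmetric weights with sum one and does not use the central observation. Lemma 2 therefore gives
$$\inf_kCV(k,b)\le\inf_\gamma|\rho-A(Y)\gamma|^2.$$

Write $A=A(\varepsilon)$. The entries of $A(Y)-A$ are $O(1/n)$, so $\|A(Y)-A\|=O(1)$ in operator norm. The vector $A\gamma$ is a restriction of the circular convolution of $\varepsilon$ with a vector of norm $2|\gamma|$. Bounding the discrete Fourier coefficients of $\varepsilon$ gives $\|A\|^2\le Cn\log n$ with probability tending to one. The first column shows likewise that $\|A\|^2\ge cn$.

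Each coordinate of $A^\top\Pi\varepsilon$ contains at least $\nu$ distinct products $\varepsilon_i\varepsilon_{i'}$, $i\ne i'$, with nonzero integer coefficients. These products are orthogonal, so the quartic polynomial $U=|A^\top\Pi\varepsilon|^2$ has $EU\ge cn^2$. The Carbery–Wright inequality [3] states that $P(|U|\le xE|U|)\le Cx^{1/4}$ for nonzero polynomials of degree at most four in normal variables. Thus $U\ge cn^2/\log n$ with probability tending to one.

Take $\gamma=A^\top\Pi\varepsilon/\|A\|^2$. Then $|\gamma|=O_P(1)$, and with probability tending to one
$$|\Pi\varepsilon-A\gamma|^2\le|\Pi\varepsilon|^2-U/\|A\|^2\le|\Pi\varepsilon|^2-cn/\log^2n.$$
Replacing $\Pi\varepsilon$ and $A$ by $\rho$ and $A(Y)$ changes the left side by $O_P(n^{2/3})$. Since $|\Pi\varepsilon|^2=\sigma^2\nu+O_P(\sqrt n)$, this proves (17).

Next we show that only nearly interpolating estimates have so small a criterion. By Lemma 1(iii), $D(\theta)\le Cn\log^2n$ for all $\theta$. On $\Omega_0$, the definition of $X_\theta$ and (11) therefore give
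$$Q(\theta)/\nu\ge\sigma^2|w-e|^2-Cn^{-1/3}.$$
Since $|1-w_0|\le|w-e|$, every $\theta$ with $|w-e|\ge n^{-1/8}$ has $CV(\theta)\ge\nu(\sigma^2-Cn^{-1/12})$. By (17), the weights at $\hat\theta$ satisfy $|w-e|<n^{-1/8}$ with probability tending to one.

In that case $w_0\ge1/2$, so Lemma 1 gives $k/(nb)\ge c$ and $|W_k(u_j)|\le C/(j+1)$. Summation by parts yields
$$|B_{\hat\theta}(t_i)|\le\frac{2M}n\sum_{0\le j\le n}|W_k(u_j)|=O\Big(\frac{\log n}n\Big).$$
With (11), we obtain $\max_J|\hat g_{\hat\theta}(t_i)-Y_i|\le Cn^{-1/8}\log n$. The second assertion follows from the law of large numbers. ∎

## 5. The Best Rate for a Data-Dependent Order

We now admit arbitrary estimators, with $\sigma$ known, and require that they keep the rate $n^{-1}$ for polynomials.

**Theorem 4.** *Fix $t\in(0,1)$ and put*
$$r_n^*=\frac{\sigma^2}{\pi\sqrt{t(1-t)}}\,\frac{\log n}n.$$

(i) *Suppose that $\operatorname{MSE}(T_n,g)=O(1/n)$ for every polynomial $g\in\mathscr G$. Then $\liminf\sup_{\mathscr G}\operatorname{MSE}(T_n,g)/r_n^*\ge1$, and $\limsup\operatorname{MSE}(T_n,g)/r_n^*\ge1$ for generic $g\in\mathscr G$.*

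(ii) *There is a kernel estimate with data-dependent order whose MSE is $O(1/n)$ for every polynomial and at most $(1+o(1))r_n^*$ uniformly on $\mathscr G$. The same holds for the estimates (1) with fixed $b\le\min(t,1-t)$, if $\sqrt{t(1-t)}$ is replaced by $b$ in $r_n^*$.*

*Proof.* (i) Let $g_0$ be as in Lemma 6 and let $0<\delta<1$. Take a polynomial $q$ of degree at most $\lfloor(1-\delta)\kappa\rfloor$ that maximizes $q(t)^2/\int_0^1q^2$, scaled so that
$$\mu^2:=\sigma^{-2}\sum_{i=1}^nq(t_i)^2=2(1-\delta)\log\kappa.$$
Since $2\kappa\log\kappa\sim\log n$, (5) and (6) give $q(t)^2\sim(1-\delta)^2r_n^*$ and $\|q\|_*\to0$.

By Chebyshev's inequality, the event $|T_n-g_0(t)|>\delta|q(t)|$ has probability at most $1/\kappa$ under $g_0$, for large $n$. By the Neyman–Pearson lemma, its probability under $g_0+q$ is at most $1-\Phi(z-\mu)$. Here $\Phi$ is the standard normal distribution function and $1-\Phi(z)=1/\kappa$. This bound tends to zero, because $z\sim\sqrt{2\log\kappa}$. Therefore
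$$\operatorname{MSE}(T_n,g_0+q)\ge((1-\delta)^4-o(1))r_n^*.$$
Let $\delta\to0$ and use Lemma 6.

(ii) Let $K_k$ be either the reproducing kernel at $t$ of the polynomials of degree less than $k$ in $L_2([0,1])$, or $b^{-1}\psi_k((t-\cdot)/b)$. Put $T^{(k)}=\sum_iY_i\int_{s_{i-1}}^{s_i}K_k$ and $\tau_k^2=\operatorname{var}T^{(k)}$. Then $n\tau_k^2\asymp k$ for $k\le k_n$, and $n\tau_{k_n}^2\sim\sigma^2v\kappa$. Here $v=1/(\pi\sqrt{t(1-t)})$ in the first case and $v=1/(\pi b)$ in the second.

Let $k$ and $l$ range over $k_n$ and the powers of two in $[4,k_n)$. Put
$$z_l=\tau_l\sqrt{2\log l+6\log\log l},\qquad\Gamma(k)=\max_{l>k}\big(|T^{(k)}-T^{(l)}|-z_l\big)_+,$$
with $\Gamma(k_n)=0$. Let $\hat k$ minimize $\Gamma(k)+\tau_k$ exactly.

Comparison with $k_n$ gives $|T^{(\hat k)}-T^{(k_n)}|\le z_{k_n}+\tau_{k_n}$. By Taylor's formula, the MSE of $T^{(k_n)}$ is $O(\kappa/n)$ on $\mathscr G$. Since $z_{k_n}^2\sim\sigma^2v(\log n)/n$, the uniform bound follows.

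Now let $g$ be a polynomial, and fix a power of two $k_0\ge4$ exceeding its degree. Put $U=\sqrt n(\Gamma(k_0)+\tau_{k_0})$. Both $\sqrt n\,\Gamma(\hat k)$ and $\sqrt n\,\tau_{\hat k}$ are at most $U$; in particular, $\hat k\le CU^2$. Treating $\hat k\le k_0$ and $\hat k>k_0$ separately, we obtain
$$n|T^{(\hat k)}-T^{(k_0)}|^2\le C+CU^2\log(2+U).$$

For $l>k_0$, the variable $(T^{(k_0)}-T^{(l)})/\tau_l$ is normal, with mean $O(n^{-1/2})$ and standard deviation at most $1+Cl^{-1/2}$. Consequently $\zeta_l=(|T^{(k_0)}-T^{(l)}|-z_l)_+/\tau_l$ satisfies $E(\zeta_l^2+\zeta_l^3)\le C/(l\log^3l)$. Since $U\le C+C\max_l\sqrt l\,\zeta_l$,
$$E\,U^2\log(2+U)\le C+C\sum_l(\log l)^{-2}.$$
The sum is bounded because the grid is dyadic. As $T^{(k_0)}$ has MSE $O(1/n)$, so does $T^{(\hat k)}$. ∎

At $t=1/2$, the estimates (1) with $b=1/2$ thus attain the bound of Theorem 4(i), provided that the order is selected by pointwise comparisons.

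It remains open how many orders cross-validation can safely search. The infimum in (17) is approached on finite sets, so Theorem 3 persists for $k\le N_n$ if the deterministic limits $N_n$ grow fast enough. Our use of Kronecker's theorem gives no explicit value for $N_n$.

## References

1. L. D. Brown and M. G. Low, A constrained risk inequality with applications to nonparametric functional estimation, *Ann. Statist.* **24** (1996), 2524–2535.
2. T. T. Cai, M. G. Low, and L. H. Zhao, Trade-offs between global and local risks in nonparametric function estimation, *Bernoulli* **13** (2007), 1–19.
3. A. Carbery and J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$, *Math. Res. Lett.* **8** (2001), 233–248.
4. P. Craven and G. Wahba, Smoothing noisy data with spline functions, *Numer. Math.* **31** (1979), 377–403.
5. Th. Gasser, H. G. Müller, and V. Mammitzsch, Kernels for nonparametric curve estimation, *J. Roy. Statist. Soc. Ser. B* **47** (1985), 238–252.
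6. A. Goldenshluger and O. Lepski, Bandwidth selection in kernel density estimation: Oracle inequalities and adaptive minimax optimality, *Ann. Statist.* **39** (2011), 1608–1632.
7. P. Hall and J. S. Marron, Choice of kernel order in density estimation, *Ann. Statist.* **16** (1988), 161–173.
8. P. Hall and J. S. Racine, Infinite order cross-validated local polynomial regression, *J. Econometrics* **185** (2015), 510–525.
9. I. A. Ibragimov, Estimation of analytic functions, *in* "State of the Art in Probability and Statistics," pp. 359–383, IMS, Beachwood, OH, 2001.
10. S. Janson, "Gaussian Hilbert Spaces," Cambridge Univ. Press, Cambridge, 1997.
11. A. Kneip, Ordered linear smoothers, *Ann. Statist.* **22** (1994), 835–866.
12. O. V. Lepski and B. Y. Levit, Adaptive minimax estimation of infinitely differentiable functions, *Math. Methods Statist.* **7** (1998), 123–156.
13. K.-C. Li, Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: Discrete index set, *Ann. Statist.* **15** (1987), 958–975.
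14. H.-G. Müller, On the asymptotic mean square error of $L_1$ kernel estimates of smooth functions, *J. Approx. Theory* **51** (1987), 193–201.
15. J. Rice, Bandwidth choice for nonparametric regression, *Ann. Statist.* **12** (1984), 1215–1230.
16. G. Szegő, "Orthogonal Polynomials," 4th ed., Amer. Math. Soc., Providence, RI, 1975.
17. Y. Zhu, Phase transitions in nonparametric regressions, arXiv:2112.03626.
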